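\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cst}{\mathrm{Cst}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\PG}{\mathsf{PG}}
\newcommand{\GS}{\mathsf{G}_3}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\sig}[1]{\mathsf{#1}}

\title{Muller Games with Costs Are Exactly as Hard as\\
Recursive Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player games on finite graphs with costs on edges, in which the
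winner of a play depends on which request-response pairs have infinitely many
requests answered within a common bound. This replaces the limit superior of
the cost-Streett condition by a limit inferior. Games with Boolean
combinations of cost-Streett conditions are decidable. In contrast, we show
that these Muller games with costs are undecidable already for two cost
functions, and that the winner may have no hyperarithmetical winning strategy.

We determine their degree exactly: deciding the winner is many-one equivalent
to deciding the winner of recursively colored parity games on the infinite
binary tree. The same holds for games on finite graphs whose winning conditions
are definable in weak MSO with the recurrence quantifier, or are Boolean
combinations of $\omega B$-regular languages. For $\omega BS$-regular
conditions the many-one degree is strictly larger: it is that of Gale--Stewart
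games with effective $\Sigma^0_3$ winning sets.
\end{abstract}

\section{Introduction}

Boundedness conditions ask that some quantity stays bounded, without fixing the
bound in advance. They have been studied through automata whose counters are
updated but never tested, such as the $\omega B$-, $\omega S$- and
$\omega BS$-automata of Boja\'nczyk and Colcombet~\cite{BC}. They have also
been studied through extensions of weak monadic second-order logic by the
unbounding quantifier (WMSO+U)~\cite{B11} and by the recurrence quantifier
(WMSO+R)~\cite{BT}. Emptiness and satisfiability over infinite words are
decidable for all of these. It is natural to ask how much remains of the
B\"uchi--Landweber theorem~\cite{BL}, by which $\omega$-regular games on finite
arenas can be solved effectively.

Fijalkow and Zimmermann~\cite{FZ}, extending work on finitary
games~\cite{CHH}, solved parity and Streett games with costs. In these games,
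Player~$0$ has to answer \emph{almost all} requests within a common cost bound.
They raised the question of going on to the acceptance conditions of~\cite{BC}
and to WMSO+U. Boja\'nczyk~\cite{B14} proved that WMSO+U games are decidable,
which covers every Boolean combination of cost-Streett conditions. He derived
this from the decidability of a logic over infinite trees, and conjectured that
this logic stays decidable when the recurrence quantifier is added.

In this work, we change ``almost all'' to ``infinitely many''. Call a
request-response pair \emph{recurrent} in a play if infinitely many of its
requests are answered within a common cost bound. In a \emph{Muller game with
costs}, the winner is determined by the set of recurrent pairs. Classical
Muller games are the case in which all edges are free. The condition involves
no nondeterminism, no decrements, no tests and no comparisons between costs. It
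is $\omega BS$-regular and definable in WMSO+R, so the conjecture
of~\cite{B14} would make these games decidable.

We show that they are far from decidable. With two cost functions, a Muller
game with costs on a finite arena can simulate any parity game on the infinite
binary tree with a recursive coloring. Such games capture arithmetic with
nested least and greatest fixed points~\cite{Brad}. In particular, deciding the
winner is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard, and there is a game whose
winner has no hyperarithmetical winning strategy.

We also prove the converse reduction, and extend it to all of WMSO+R and to all
Boolean combinations of $\omega B$-regular languages. Finally, we show that
games with $\omega BS$-regular conditions are many-one equivalent to
Gale--Stewart games with effective $\Sigma^0_3$ winning sets. These upper bounds
do not follow from the form of the winning conditions: recurrence is a
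$\Sigma^0_3$ property whereas parity is a Boolean combination of $\Sigma^0_2$
properties, and $\omega BS$-regular languages reach level
$\Sigma^0_4$~\cite{HS}. In both cases, one level is saved.

The obstacle for the lower bound is that no finite part of a play matters, so
no single mistake can be punished. We therefore let Player~$0$ present longer
and longer prefixes of the simulated computation, stretching each symbol over a
number of steps of her choice. Player~$1$ may record which symbol he sees at
which cost, and wins if incompatible symbols are recurrent. This forces the
presentations to converge. An honest Player~$0$ defends herself by stretching
the symbol after each recorded one, which sends the costs of all later symbols
to infinity. For the upper bound, we pass to a game in which the players
alternately refine the arena by a finite memory and restrict it to a trap. Its
moves are finite objects, and ``occurs infinitely often'' turns into ``is never
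removed''.

Both constructions have predecessors. Asymptotic comparisons were used to
verify computations in the undecidability proof for MSO+U~\cite{BPT}, which
relies on nested quantification over infinite sets. Finkel~\cite{Fin} simulated
effective analytic games by games whose winning sets are recognized by
nondeterministic one-counter automata, which can test their counter. Neither
resource is available here. On the positive side, pushdown games with a single
recurrence condition on the stack are decidable~\cite{CDT}. Our trap game is an
infinite version of the trap-depth game that Grinshpun, Phalitnonkiat, Rubin
and Tarfulea~\cite{GPRT} defined for finite Muller games. Its analysis uses the
attractor decompositions of McNaughton and Zielonka~\cite{Zie}, nested
infinitely deep as are the quasi-strategies in Davis's proof of $\Sigma^0_3$
determinacy~\cite{Dav}. The bookkeeping in both reductions is that of
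finite-injury arguments.

Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:lower} proves
the lower bound for Muller games with costs, and Section~\ref{sec:upper} the
matching upper bound. Section~\ref{sec:bs} treats $\omega BS$-regular
conditions.

\section{Definitions}\label{sec:defs}

We write $x|_n$ for the prefix of length $n$ of a word $x$. Words $u_t$
\emph{converge} to an infinite word $\alpha$ if every prefix of $\alpha$ is a
prefix of almost all (i.e., all but finitely many) $u_t$. All reductions are
computable many-one reductions, and $\Sigma^0_n$ and $\Pi^0_n$ denote the
effective classes.

An \emph{arena} $\A=(V,V_0,V_1,E)$ is a finite directed graph without dead
ends, whose vertices are divided between Player~$0$ (she) and Player~$1$ (he).
A \emph{play} is an infinite path, and a \emph{game} $(\A,\Win)$ specifies the
set of plays won by Player~$0$. Strategies and winning regions are as
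in~\cite{FZ}. To \emph{solve} a class of games is to decide, given a game and a
vertex, whether Player~$0$ wins from that vertex.

The \emph{attractor} $\Attr_i^{\A}(F)$ is the set of vertices from which
Player~$i$ can force a visit to $F$. A set $X$ is a \emph{trap} for Player~$i$
if no edge leaves $X$ from a vertex of Player~$i$, and every other vertex of
$X$ has a successor in $X$. We identify a nonempty trap with the arena it
induces. The complement of $\Attr_i^{\A}(F)$ is a trap for Player~$i$, and so
is a trap for Player~$i$ inside a trap for Player~$i$. A set of plays is
\emph{prefix-independent} if a play belongs to it exactly when its suffixes do.
If $\Win$ is prefix-independent, the winning region of Player~$0$ is a trap for
Player~$1$, and she wins from each of its vertices without leaving it.

\subsection{Winning Conditions}

A \emph{cost function} labels each edge as an increment-edge or as free, and
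the cost of a path is its number of increment-edges. Let $(Q_c,P_c)_{c\in C}$
be finitely many pairs of sets of vertices, each with a cost function $\Cst_c$.
A position $k$ of a play $\rho$ with $\rho_k\in Q_c$ is a \emph{request} of
pair $c$. It is \emph{answered with cost} $\Cst_c(\rho_k\cdots\rho_{k'})$,
where $k'\ge k$ is least with $\rho_{k'}\in P_c$, if there is such a $k'$. The
pair is \emph{recurrent} in $\rho$ if there is a $b\in\N$ such that infinitely
many of its requests are answered with cost at most $b$. For
$\F\subseteq 2^C$, the \emph{cost-Muller condition} is
\[
\bigl\{\rho \;\big|\; \{c\in C\mid c\text{ is recurrent in }\rho\}\in\F\bigr\},
\]
and a game with such a condition is a \emph{Muller game with costs}. All games
in this paper have Borel winning conditions, and hence are
determined~\cite{Mar}.

\begin{exa}\label{exa:watch}
Consider a game with two pairs that is played in rounds. Each round opens with
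a request of both pairs. Player~$0$ then takes an increment-loop $n$ times, for
an $n$ of her choice, and Player~$1$ answers one of the two pairs. Player~$0$
wins if exactly one pair is recurrent. Player~$1$ wins this game by alternating
between the two answers \emph{separately for each $n$}. If some $n$ is chosen
infinitely often, both pairs are recurrent, and otherwise neither is.
\end{exa}

An \emph{$\omega BS$-automaton}~\cite{BC} is a nondeterministic finite
automaton with counters of types $B$ and $S$. A transition increments, resets
or keeps each counter. A run is accepting if every counter is reset infinitely
often, the values at which $B$-counters are reset are bounded, and the values
at which $S$-counters are reset tend to infinity. In an $\omega B$-automaton
all counters have type $B$, and in an $\omega S$-automaton all have type $S$.
The three classes of languages are effectively closed under union and
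intersection, and complementation effectively exchanges the $\omega B$- and the
$\omega S$-regular languages~\cite[Corollary~3.4 and Theorem~5.1]{BC}.

The logic WMSO+R extends weak MSO by formulas $\mathsf{R}X.\varphi(X)$, which
say that infinitely many finite sets of the same size satisfy $\varphi$. Its
sentences can be translated effectively into \emph{min-automata}~\cite{BT}.
These are deterministic finite automata whose transitions update counters by
operations $c:=c+1$ and $c:=\min(c',c'')$, and whose acceptance condition is a
Boolean combination of statements $\liminf c<\infty$.

\begin{rem}\label{rem:incl}
Recurrence of a pair is $\omega B$-regular: guess infinitely many disjoint
infixes leading from a request to its answer, and count their costs with a
$B$-counter. It is also defined by $\mathsf{R}X.\varphi(X)$, where $\varphi$
says that $X$ consists of an answered request and of the positions that are
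entered by an increment-edge between this request and its answer. So
cost-Muller conditions are Boolean combinations of $\omega B$-regular
languages, are $\omega BS$-regular, and are definable in WMSO+R.
\end{rem}

\subsection{Recursive Games}

In the \emph{Gale--Stewart game} with winning set $W\subseteq\{0,1\}^\omega$,
the players alternately choose bits, starting with Player~$0$. She wins if the
resulting sequence is in $W$. We use two reference problems.
\begin{itemize}
\item $\PG$: given $d$ and a primitive recursive
$\Omega\colon\{0,1\}^*\to\{0,\dots,d\}$, does Player~$0$ win the game for
$W=\{x\mid\limsup_n\Omega(x|_n)\text{ is even}\}$?
\item $\GS$: given a primitive recursive $g\colon\{0,1\}^*\to\N$, does
Player~$0$ win the game for $W=\{x\mid\liminf_n g(x|_n)<\infty\}$?
\end{itemize}

\begin{rem}\label{rem:normal}
Every $\Pi^0_2$ set can be put effectively in the form ``$x|_n\in U$ for
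infinitely many $n$'' with $U$ primitive recursive. By the latest appearance
record construction, the winning sets of $\PG$ are therefore exactly the
Boolean combinations of $\Sigma^0_2$ sets. Those of $\GS$ are exactly the
$\Sigma^0_3$ sets: for the union of the $\Pi^0_2$ sets given by
$U_0,U_1,\dots$, let $g(u)$ be the least $k<|u|$ with $u\in U_k$, and $|u|$ if
there is none. Both translations are effective.
\end{rem}

\section{Simulating Recursive Parity Games via Muller Games with Costs}
\label{sec:lower}

We first express a computation as a word that is written once and read once,
and describe how to compare two presentations of a word. We then define the
game and translate the strategies of both players.

\subsection{Queue Machines and Spellings}

A \emph{queue machine} has a finite alphabet $\Sigma$, which contains the bits
$0$ and $1$, and finitely many states, one of them initial. There are three
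kinds of states. A write state has one outgoing transition, labelled by a
letter that is not a bit. A choice state has two, labelled $0$ and $1$. A read
state has one for each letter. Transitions from read states \emph{read} their
label, and all others \emph{write} it.

A \emph{path} is a sequence of consecutive transitions from the initial state.
It is a \emph{run} if, for each of its prefixes, the word read is a prefix of
the word written. The machine is \emph{proper} if every finite run that ends in
a read state has written more letters than it has read, and every infinite run
visits choice states infinitely often. For each $x\in\{0,1\}^\omega$, a proper
machine has a unique infinite run that writes the bits of $x$ in its choice
states. Let $\alpha(x)$ be the whole word written by this run. The part of
$\alpha(x)$ before its $(j+1)$-st bit depends only on $x|_j$.

\begin{lem}\label{lem:queue}
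Given a finite alphabet $\Delta$ disjoint from $\{0,1\}$ and a computable
$f\colon\{0,1\}^*\to\Delta^*$, one can construct a proper queue machine such
that, for all $x$, the subsequence of $\alpha(x)$ formed by the letters from
$\Delta$ is $f(x|_1)f(x|_2)\cdots$. Its alphabet depends only on $\Delta$.
\end{lem}

\begin{proof}
The machine alternates between choosing a bit and simulating a Turing machine
that appends this bit to a stored word $u$ and outputs $f(u)$. We use the
standard simulation by a queue: the tape is coded over a fixed alphabet
disjoint from $\Delta\cup\{0,1\}$, and a step is performed by reading the coded
tape and writing its successor. Output letters are written as they are
produced. Letters from $\Delta\cup\{0,1\}$ are discarded when they are read.
\end{proof}

Let $H$ be the undirected graph that has, for every $a\in\Sigma$, a cycle
$\circ,a^1,a^2,a^3,a^4$ of length five. The cycles share the vertex $\circ$ and
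are otherwise disjoint. Two vertices are \emph{close} if they are equal or
adjacent. The \emph{trace} $\tr(u)$ of a word $u$ is obtained by replacing each
letter $a$ by $\circ\,a^1a^2a^3a^4$.

A \emph{spelling} $s=s(1)\cdots s(|s|)$ of a finite word $u$ is obtained from
$\tr(u)$ by replacing each entry by a nonempty \emph{block} of copies of it.
Letters and blocks are numbered from $0$, so letter $k$ is spelled by blocks
$5k,\dots,5k+4$. If $s(n)$ lies in block $j$, let $\pos(s,n)$ be the prefix of
$\tr(u)$ that ends with entry $j$.

\begin{lem}\label{lem:rigid}
Let $s,s'$ be spellings and $1\le n\le\min(|s|,|s'|)$. If $s(m)$ and $s'(m)$
are close for all $m\le n$, then $\pos(s,n)$ and $\pos(s',n)$ are equal, or one
extends the other by a single entry.
\end{lem}

\begin{proof}
The nonempty prefixes of traces form a tree, and we have to show that the two
positions have distance at most one in it. Map each node to its last entry.
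This sends the neighbors of a node injectively to neighbors of its image in
$H$. So a simple path in the tree is sent to a walk that never backtracks. As
$H$ has no cycle of length less than five, nodes at distance two or three have
images that are not close.

For $n=1$, both positions are the root. When $n$ grows by one, each position
moves along at most one edge. By induction their distance is then at most
three. Since their images are close, it is at most one.
\end{proof}

\subsection{The Game}\label{sub:game}

Fix a proper queue machine and a coloring of its letters by $0,\dots,d$. We
describe an arena with two cost functions $\Cst^1,\Cst^2$ and an initial vertex
$v_0$. Each visit to $v_0$ begins a new \emph{round}. Rounds are numbered
$1,2,\dots$.

We call the pairs \emph{signals}. Every signal $c$ has $Q_c=\{v_0\}$, and to
\emph{emit} $c$ is to visit a vertex of $P_c$. The signals $(2,z)$ below use
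$\Cst^2$, and all others use $\Cst^1$. The \emph{value} of an emission is the
cost accumulated since the beginning of the round.

Each round starts by emitting $\sig{start}$. Player~$0$ then builds a path of
the machine, which need not be a run, by repeating the following.
\begin{enumerate}
\item She either ends the round, which emits $\sig{stop}$, or \emph{announces}
the next transition. Let $a$ be its label. Put $h=1$ if it writes and $h=2$ if
it reads.
\item If the transition writes the second, fourth, sixth, \dots\ bit of this
round, then Player~$1$ may \emph{object} to this letter, by emitting
$\sig{object}_a$.
\item For $z=\circ,a^1,a^2,a^3,a^4$ in turn, she makes one or more
\emph{steps}, each of which \emph{shows} $z$. A step is an increment-edge for
$\Cst^h$ only, and its value is the $\Cst^h$-cost of the round up to and
including it. After each step, Player~$1$ may \emph{record} it, by emitting the
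signal $(h,z)$.
\end{enumerate}
All other edges are free. Thus, a completed round $t$ produces a spelling of
the written word $u_t$ and a spelling of the read word $w_t$. In each of them,
the $n$-th step has value $n$. Let $X_k(t)$ be the $\Cst^1$-cost of round $t$
at the moment when letter $k$ of $u_t$ is announced, and $\infty$ if there is
no such letter. Note that $X_k(t)\ge5k$.

The remaining signals let a player claim that large colors have ceased to
occur. Each $e\in\{-1,0,\dots,d\}$ is \emph{owned} by Player~$0$ if it is even
and by Player~$1$ if it is odd. An \emph{$e$-letter} is a written letter of
color greater than $e$. The owner of $e$ may emit $\sig{claim}_e$ at the
beginning of a round (at \emph{index} $0$), and whenever the $k$-th $e$-letter
of the round is announced (at index $k\ge1$). After a claim at index $k$, the
signal $\sig{refute}_e$ is emitted when the $(k+2)$-nd $e$-letter of the round
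is announced, if this happens. Let $Y^e_k(t)$ be the $\Cst^1$-cost of round $t$
at index $k$, and $\infty$ if this index is not reached. We say that $e$ is
\emph{upheld} if $\sig{claim}_e$ is recurrent and $\sig{refute}_e$ is not.

A finite arena implements all this. Besides the current phase, a vertex stores
a transition of the machine, a vertex of $H$, the parity of the number of bits
written, and for each $e$ whether claims were made at the last two indices.

\begin{rem}
In a play from $v_0$ with infinitely many rounds, a signal is recurrent if and
only if there is a $b$ such that infinitely many rounds contain an emission of
it with value at most $b$. Indeed, a request from an earlier round costs at
least as much as the request of the round in which it is answered.
\end{rem}

Let $R$ be the set of vertices $z$ of $H$ such that $(1,z)$ or $(2,z)$ is
recurrent. The winner of a play is given by the first of the following rules
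that applies.
\begin{itemize}
\item[(R1)] If $\sig{start}$ is not recurrent or $\sig{stop}$ is recurrent,
Player~$1$ wins.
\item[(R2)] If $R\neq\emptyset$, then Player~$0$ wins if the elements of $R$
are pairwise close, and Player~$1$ wins if they are not.
\item[(R3)] If $\sig{object}_0$ or $\sig{object}_1$ is recurrent, then
Player~$0$ wins if both are, and Player~$1$ wins if only one is.
\item[(R4)] If $-1$ is upheld, Player~$1$ wins.
\item[(R5)] Player~$0$ wins if and only if some $e$ is upheld and the least
such $e$ is even.
\end{itemize}
This is a cost-Muller condition. A play is \emph{faithful with outcome}
$x\in\{0,1\}^\omega$ if none of (R1)--(R3) applies, the words $u_t$ converge to
$\alpha(x)$, and $\limsup_t X_k(t)<\infty$ for every $k$.

\subsection{Translating Strategies}

We begin with the claims. The owner of $e$ follows the \emph{claiming rule} if,
in round $t+1$, he or she claims on reaching index $k$ exactly when
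\[
\min(Y^e_{k+1}(t),t)>\min(Y^e_{k+1}(t'),t')\quad\text{for all }t'<t.
\]

\begin{lem}\label{lem:claim}
Consider a play with infinitely many rounds in which the owner of $e$ follows
the claiming rule. If some $K$ satisfies $\limsup_t Y^e_K(t)<\infty$,
$\limsup_t Y^e_{K+1}(t)=\infty$ and $\lim_t Y^e_{K+2}(t)=\infty$, then $e$ is
upheld.
\end{lem}

\begin{proof}
The sequence $\min(Y^e_{k+1}(t),t)$ is bounded for $k<K$ and unbounded for
$k=K$. Moreover, index $K$ is reached in almost all rounds. So there are
infinitely many claims at index $K$, and their values are bounded. There are
only finitely many claims at smaller indices. Hence, for almost all $t$, every
refutation in round $t$ has value at least $Y^e_{K+2}(t)$.
\end{proof}

\begin{lem}\label{lem:payoff}
Consider a faithful play with outcome $x$, and let $m$ be the largest color
that occurs infinitely often in $\alpha(x)$. Then no $e<m$ is upheld, and in
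particular (R4) does not apply. If the owner of $m$ follows the claiming rule,
then $m$ is upheld.
\end{lem}

\begin{proof}
Let $e<m$. The word $\alpha(x)$ has infinitely many $e$-letters, so
$\limsup_t Y^e_k(t)<\infty$ for all $k$. Claims of bounded value have bounded
index. So if $\sig{claim}_e$ is recurrent, it is emitted infinitely often at
some fixed index $k$. Almost all of these claims are refuted, with the bounded
values $Y^e_{k+2}(t)$. Hence $e$ is not upheld.

Let $K$ be the number of $m$-letters of $\alpha(x)$, which is finite. Then
$\limsup_t Y^m_K(t)<\infty$. Also $Y^m_{K+1}(t)$ tends to infinity, since $u_t$
converges to $\alpha(x)$ and $X_k(t)\ge5k$. So Lemma~\ref{lem:claim} applies.
\end{proof}

Next, we show that Player~$0$ can defend an honest simulation against all
records and objections.

\begin{lem}\label{lem:pl0}
For every Gale--Stewart strategy $\sigma$ of Player~$0$, she has a strategy
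from $v_0$ that follows the claiming rule and under which every play is either
won by her through (R2) or (R3), or is faithful with an outcome consistent
with~$\sigma$.
\end{lem}

\begin{proof}
Before round $t$, she holds a sequence $x_t\in\{0,1\}^\omega$ consistent with
$\sigma$, and block lengths $\ell_t(j)\ge1$ for $j\in\N$. Initially, $x_1$ is
any such sequence and all lengths are $1$. In round $t$, she follows the run
for $x_t$ until $t$ letters have been written and spelled. In both spellings
she gives block $j$ the length $\ell_t(j)$. So in both spellings, block $j$
shows entry $j$ of $\tr(\alpha(x_t))$. Rule (R1) does not apply.

Block $j$ is \emph{disturbed} in a round if Player~$1$ records a step of block
$j-1$ of either spelling, or if $j=5k$ and he objects to letter $k$. After the
round, she increases the length of every disturbed block by one. If there was
no objection, she sets $x_{t+1}=x_t$. Otherwise, the first letter objected to
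is a move of Player~$1$ in $x_t$. She flips this move, keeps the earlier ones,
and continues consistently with $\sigma$ to obtain $x_{t+1}$. Thus, letter $k$
of $\alpha(x_t)$ changes only after an objection to one of the letters
$0,\dots,k$.

First, suppose that every block is disturbed only finitely often. Then each
length $\ell_t(j)$ is eventually constant, and hence so is each $X_k(t)$. By
induction, each bit of $x_t$ eventually sits at a fixed position of
$\alpha(x_t)$ and is eventually constant. The limit $x$ is consistent with
$\sigma$, and $u_t$ converges to $\alpha(x)$. A record or an objection of value
at most $b$ disturbs one of the blocks $0,\dots,b$, so none of these signals is
recurrent. The play is faithful with outcome $x$.

Otherwise, let $j$ be the least block that is disturbed infinitely often. Then
$j\ge1$, since letter $0$ cannot be objected to. From some round on, no smaller
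block is disturbed. From then on, the lengths of the blocks below $j$ are
constant, and so are the letters $k$ with $5k<j$. These letters determine the
entries $j-1$ and $j$ of the trace, which are two adjacent vertices $z,z'$ of
$H$. Steps in blocks below $j-1$ are recorded only finitely often. Steps in
blocks above $j$ have values greater than $\ell_t(j)$, which tends to infinity.
Therefore $R\subseteq\{z,z'\}$, and if $R\ne\emptyset$ she wins by (R2).

If $R=\emptyset$, then steps of block $j-1$ are recorded only finitely often,
as their values are bounded. So $j=5k$, and Player~$1$ objects to letter $k$
infinitely often. From some round on, he objects to no earlier letter. Then
letter $k$ is flipped by each objection to it and changed by nothing else, and
$X_k(t)$ is constant. Hence both $\sig{object}_0$ and $\sig{object}_1$ are
recurrent, and she wins by (R3).
\end{proof}

Conversely, Player~$1$ can enforce an honest simulation. He does so by
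extending the idea of Example~\ref{exa:watch}.

\begin{lem}\label{lem:pl1}
For every Gale--Stewart strategy $\tau$ of Player~$1$, he has a strategy from
$v_0$ that follows the claiming rule and under which every play is either won
by him through one of (R1)--(R4), or is faithful with an outcome consistent
with $\tau$. This strategy is computable if $\tau$ is.
\end{lem}

\begin{proof}
For every $n\ge1$ and every pair $z,z'$ of vertices of $H$ that are not close,
he keeps a \emph{watcher}. It waits for a step of value $n$ that shows $z$,
then for a step of value $n$ that shows $z'$, then for $z$ again, and so on,
across all rounds and both spellings. He records a step if and only if some
watcher was waiting for it.

Call a letter of a word \emph{wrong} if it is the second, fourth, \dots\ bit of
this word and differs from the answer of $\tau$ to the preceding bits. In each
round, he objects to the first wrong letter of $u_t$, if there is one, and to
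no other letter. He makes claims according to the claiming rule.

Consider a play consistent with this strategy that he does not win through one
of (R1)--(R4). It has infinitely many rounds, and the length of the spelling of
$u_t$ tends to infinity.

\medskip\noindent\emph{Records.}
If a watcher records infinitely many steps, then its two vertices are in $R$,
and he wins by (R2). So each watcher records finitely many steps. There are
finitely many watchers for each value, so $R=\emptyset$ and (R2) does not
apply. Moreover, the vertices shown infinitely often at a given value are
pairwise close. Hence, for every $b$ there is a round from which on
\begin{itemize}
\item[$(*)$] the spelling of $u_t$ has length at least $b$, and any two steps
of the same value $n\le b$, from any rounds and either spelling, show close
vertices.
\end{itemize}

\noindent\emph{Stable prefixes.}
Call $k$ \emph{settled} if $\liminf_t X_k(t)<\infty$. We show the following.
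\begin{itemize}
\item[$(**)$] If $k$ is settled, there is a word $p$ of length $k$ such that,
for almost all $t$, the word $u_t$ extends $p$, and $w_t$ extends $p$ or is a
prefix of $p$. If also $k\ge1$, then $\limsup_t X_{k-1}(t)<\infty$.
\end{itemize}
Choose $b$ such that $X_k(t)<b$ for infinitely many $t$, and consider only
rounds late enough for $(*)$. Fix such a round $r$ with $X_k(r)<b$. Let $s_r$
be the spelling of $u_r$, and put $p=u_r|_k$ and $n=X_k(r)+1\le b$. Then
$\pos(s_r,n)$ is $\tr(p)$ followed by $\circ$.

Let $s$ be the spelling of $w\in\{u_t,w_t\}$. If $|s|\ge n$, then $\pos(s,n)$
extends $\tr(p)$ by Lemma~\ref{lem:rigid}, so $w$ extends $p$. This case always
applies to $u_t$, and for $k\ge1$ it also gives $X_{k-1}(t)<n$. If
$1\le|s|<n$, then $\pos(s,|s|)=\tr(w)$, and $\pos(s_r,|s|)$ is a prefix of
$\tr(p)$. By Lemma~\ref{lem:rigid}, $\tr(w)$ without its last entry is a prefix
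of $\tr(p)$. So $w$ is a prefix of $p$, as it also is if $|s|=0$. This proves
$(**)$.

\medskip\noindent\emph{Objections.}
Suppose that both $\sig{object}_0$ and $\sig{object}_1$ are recurrent. As
$X_k(t)\ge5k$, there is for each bit $a$ a settled $k_a$ such that, in
infinitely many rounds, the first wrong letter is letter $k_a$ and equals $a$.
If $k_0=k_1$, then by $(**)$ the letters before it are eventually constant. So
the answer of $\tau$ is eventually constant, and $0$ and $1$ cannot both be
wrong infinitely often. If $k_a<k_{1-a}$, then the letters $0,\dots,k_a$ are
eventually constant. So letter $k_a$ is wrong in almost all rounds, and letter
$k_{1-a}$ is the first wrong one only finitely often. Both cases are
contradictory. As he does not win by (R3), neither signal is recurrent, and
(R3) does not apply.

\medskip\noindent\emph{Progress.}
Suppose that some $k$ is not settled. Every written letter is a $(-1)$-letter,
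so $Y^{-1}_0(t)=0$ and $Y^{-1}_{j+1}(t)=X_j(t)$ for all $j$. Hence there is a
largest $K$ with $\limsup_t Y^{-1}_K(t)<\infty$. Then
$\limsup_t X_K(t)=\infty$, so $K+1$ is not settled by $(**)$. This means that
$Y^{-1}_{K+2}(t)$ tends to infinity. By Lemma~\ref{lem:claim}, he wins through
(R4), contrary to our assumption. So every $k$ is settled. By $(**)$, the words
$u_t$ converge to an infinite word $\alpha=\alpha_0\alpha_1\cdots$, and
$\limsup_t X_k(t)<\infty$ for all $k$.

\medskip\noindent\emph{The limit is a run.}
The lengths of the announced paths tend to infinity. We show by induction on
$m$ that their first $m$ transitions are eventually constant and form a run.
Suppose that this run has written $k$ letters and read $k'$. If it ends in a
write or choice state, the next label is letter $k$ of $u_t$, which is
eventually $\alpha_k$. If it ends in a read state, then $k'<k$ since the
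machine is proper. The next label is letter $k'$ of $w_t$, which by $(**)$ is
eventually $\alpha_{k'}$. In both cases the label determines the transition,
and the extended path is a run.

The resulting infinite run writes $\alpha$, so $\alpha=\alpha(x)$ for some $x$,
and the play is faithful. If $\alpha$ had a wrong letter, he would object to
the first one in almost all rounds, with bounded values. Thus $x$ is consistent
with $\tau$.
\end{proof}

\begin{thm}\label{thm:lower}
$\PG$ reduces to solving Muller games with costs that use two cost functions.
The set of pairs $C$ and the family $\F$ depend only on the largest color $d$.
\end{thm}

\begin{proof}
Given $\Omega$, apply Lemma~\ref{lem:queue} with
$\Delta=\{\gamma_0,\dots,\gamma_d\}$ and $f(u)=\gamma_{\Omega(u)}$. Give
$\gamma_j$ the color $j$ and all other letters the color $0$. The largest color
occurring infinitely often in $\alpha(x)$ is then $\limsup_n\Omega(x|_n)$.

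By determinacy, some Player~$i$ has a winning strategy in the Gale--Stewart
game. Translate it by Lemma~\ref{lem:pl0} or Lemma~\ref{lem:pl1}. A resulting
play is won by Player~$i$, or is faithful with an outcome $x$ for which
Player~$i$ owns $m=\limsup_n\Omega(x|_n)$. In the second case, $m$ is the least
upheld number by Lemma~\ref{lem:payoff}, and Player~$i$ wins by (R5).
\end{proof}

\begin{cor}\label{cor:hyp}
Solving Muller games with costs that use two cost functions is
$\Sigma^1_1$-hard and $\Pi^1_1$-hard. There is such a game with a vertex from
which Player~$0$ has a winning strategy, but no hyperarithmetical one.
\end{cor}

\begin{proof}
For a primitive recursive tree $T\subseteq\N^*$, let $W_T$ be the set of
sequences in which the bits of Player~$0$ form a word $0^{n_0}10^{n_1}1\cdots$
such that $n_0n_1\cdots$ is an infinite branch of $T$. This set is $\Pi^0_2$,
and she wins if and only if $T$ has an infinite branch, which is a
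$\Sigma^1_1$-complete property. Exchanging the players gives
$\Pi^1_1$-hardness.

By a theorem of Kleene (see~\cite{Rog}), some such $T$ has an infinite branch
but no hyperarithmetical one. Let $\sigma'$ be any winning strategy of
Player~$0$ from $v_0$ in the game constructed for $W_T$. Play it against the
computable strategy that Lemma~\ref{lem:pl1} gives for a constant $\tau$. As
she wins, the play is faithful, and its outcome $x$ is in $W_T$ by
Lemma~\ref{lem:payoff}. The word $\alpha(x)$ is the limit of a sequence that is
computable from $\sigma'$. So a branch of $T$ is arithmetical in $\sigma'$, and
$\sigma'$ is not hyperarithmetical.
\end{proof}

\section{Reducing Muller Games with Costs to Recursive Parity Games via
Trap Games}\label{sec:upper}

We now prove the converse of Theorem~\ref{thm:lower}. The argument applies to
every Borel combination of countably many prefix-independent $\omega$-regular
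properties.

\subsection{The Trap Game}

Fix an arena $\A$. A \emph{test} is a prefix-independent $\omega$-regular set
of plays of $\A$. Let $K_1,K_2,\dots$ be tests, and let
$\chi(\rho)=\chi_1(\rho)\chi_2(\rho)\cdots$ be the sequence of bits with
$\chi_n(\rho)=1$ if and only if $\rho\in K_n$. For a Borel set
$U\subseteq\{0,1\}^\omega$, we consider the winning condition
$\Win=\{\rho\mid\chi(\rho)\in U\}$, which is prefix-independent.

Let $\M_n$ be a complete deterministic automaton with colored states that
recognizes $K_n$, accepting when the largest color seen infinitely often is
even. Every arena $\B$ below comes with a projection to $\A$ that preserves
edges and owners. The automata read this projection, and plays of $\B$ are
judged by it.

Let $\B\otimes\M_n$ be the product arena, restricted to those pairs $(v,q)$ for
which $\M_n$ reaches $q$ on some path of $\B$ that ends in $v$. Every vertex of
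$\B$ occurs in such a pair, and every edge of $\B$ from $v$ lifts uniquely to
an edge from $(v,q)$. Consequently, if $\B'$ is a trap for one player in
$\B\otimes\M_n$, then all moves of this player lift from $\B$ to $\B'$. So the
other player can use in $\B$ any strategy for $\B'$.

In the \emph{trap game} on an arena $\B_0$, the players move alternately,
starting with Player~$1$. Move $n\ge1$ consists of choosing a nonempty trap
$\B_n$ for the opponent in $\B_{n-1}\otimes\M_n$. The whole arena is always a
legal choice. For $m\ge n$, every vertex of $\B_m$ contains a state of $\M_n$,
whose color we call the \emph{$n$-color} of the vertex. The sets of $n$-colors
present in $\B_n,\B_{n+1},\dots$ are nonempty and can only shrink. An $n$-color
\emph{survives} if it is in all of them. Let $\beta_n=1$ if the largest
surviving $n$-color is even, and $\beta_n=0$ otherwise. Player~$0$ wins if
$\beta=\beta_1\beta_2\cdots\in U$.

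\begin{lem}\label{lem:trap}
Let $\sigma$ be a winning strategy of Player~$i$ in a trap game. Let
$\B_0,\dots,\B_m$ be a position consistent with $\sigma$ at which the opponent
is to move. Then Player~$i$ wins $(\B_m,\Win)$ from every vertex.
\end{lem}

\begin{proof}
We write the proof for $i=0$; the other case is symmetric. Call a position
\emph{good} if it is consistent with $\sigma$ and extends the given one by $2r$
moves, for some $r\ge0$, its \emph{depth}. Fix a sequence $(n_r,c_r)_{r\ge0}$
in which every pair $(n,c)$ with $n\ge1$ and $c\in\N$ occurs infinitely often.
Let $p$ be a good position of depth $r$ with last arena $\B$. Its
\emph{target} $F_p$ is the set of vertices of $\B$ with $n_r$-color $c_r$. It
is empty if the vertices of $\B$ have no $n_r$-color yet.

Let $Y$ be a nonempty trap for Player~$0$ in $\B$. At $p$, it is legal for
Player~$1$ to choose all vertices of the next product that lie over $Y$. Let
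$pY$ be the good position reached by this move and the answer of $\sigma$. Let
$\B^Y$ be its last arena, and $Z^Y\subseteq Y$ the projection of $\B^Y$ to
$\B$. Since $\sigma$ answers with a trap for Player~$1$, every move of
Player~$1$ that stays in $Y$ lifts from $\B$ to $\B^Y$.

\medskip\noindent\emph{The strategy.}
We define a recursive procedure $P_p$ by which Player~$0$ plays in $\B$ from
any vertex. It first lets one move take place, choosing arbitrarily if the move
is hers. It then runs the routine $D(F_p)$ until $F_p$ is visited. If this
happens, it runs $D(\emptyset)$ from then on.

The routine $D(F)$ uses the sets
\[
Y_0=\B\setminus\Attr_0^{\B}(F),\qquad
Y_{j+1}=Y_j\setminus\Attr_0^{Y_j}(Z^{Y_j})\quad\text{while }Y_j\ne\emptyset .
\]
They are traps for Player~$0$ in $\B$ and decrease strictly to the empty set.
Give rank $-1$ to the vertices outside $Y_0$, and rank $j$ to those in
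$Y_j\setminus Y_{j+1}$. At rank $-1$, she plays an attractor strategy towards
$F$. At rank $j\ge0$, she plays an attractor strategy in $Y_j$ towards
$Z^{Y_j}$. On reaching this set, she picks a vertex of $\B^{Y_j}$ over the
current vertex and calls $P_{pY_j}$ from there, lifting the moves of Player~$1$
and projecting her own. If Player~$1$ leaves $Y_j$, she aborts this call, if it
has been made, together with all calls nested in it. She then continues
according to the new rank.

Each call waits for one move before it makes a call itself. So finitely many
calls are active at any time, and the innermost one determines her move. Thus,
running the procedure of the given position defines a strategy. Let $\rho$ be a
play consistent with it.

\medskip\noindent\emph{The play of the trap game.}
During $D(F)$, a rank $j\ge0$ changes only when Player~$1$ leaves $Y_j$, and
then it decreases. From rank $-1$, the play visits $F$. Hence a call of $P_p$
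that is never aborted makes a last call, say of $P_{pY}$, which is never
aborted either. Moreover,
\begin{itemize}
\item[$(\dagger)$] $F_p$ is visited during this call of $P_p$, or
$Y\cap F_p=\emptyset$.
\end{itemize}
The calls that are never aborted therefore determine an infinite play of the
trap game. It is consistent with $\sigma$, so its sequence $\beta$ is in $U$.
It remains to show that $\chi(\rho)=\beta$.

Each of these calls lifts a suffix of $\rho$ to its own arena, and the lifts of
deeper calls project to those of shallower ones. Fix $n$. All sufficiently deep
lifts thus see the same set $I$ of $n$-colors infinitely often, and every color
in $I$ survives. Conversely, let $c$ be a surviving $n$-color, and let $r$ be
large with $(n_r,c_r)=(n,c)$. For the call of depth $r$, the second alternative
in $(\dagger)$ is impossible, since $c$ is present in $\B^Y$. So $c$ is seen
during this call, which begins after at least $r$ moves. As there are
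infinitely many such $r$, we get $c\in I$.

Thus $\beta_n=1$ if and only if $\max I$ is even. By the definition of
$\otimes$, the states of $\M_n$ along a lift form a suffix of its run on some
play of $\A$ that shares a suffix with the projection of $\rho$. As $K_n$ is
prefix-independent, $\max I$ is even if and only if $\chi_n(\rho)=1$.
\end{proof}

\begin{lem}\label{lem:char}
Player~$0$ wins $(\A,\Win)$ from $v$ if and only if there is a trap $X$ for
Player~$1$ in $\A$ such that $v\in X$ and she wins the trap game on $X$.
\end{lem}

\begin{proof}
Given such an $X$, she wins from $v$ in $X$ by Lemma~\ref{lem:trap} with $m=0$.
As Player~$1$ cannot leave $X$, she also wins in $\A$.

Conversely, let $X\ni v$ be her winning region. It is a trap for Player~$1$,
and she wins $(X,\Win)$ from every vertex. Suppose that she does not win the
trap game on $X$. This game is Borel, so Player~$1$ wins it. Let $\B_1$ be the
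first move of a winning strategy. By Lemma~\ref{lem:trap}, he wins
$(\B_1,\Win)$ from every vertex. As $\B_1$ is a trap for Player~$0$ in
$X\otimes\M_1$, he wins $(X,\Win)$ from every vertex in the projection of
$\B_1$, a contradiction.
\end{proof}

\begin{cor}\label{cor:eff}
From a game $(\A,\Win)$, a vertex, and an algorithm that produces automata for
the tests below, one can compute an equivalent instance
\begin{enumerate}
\item of $\PG$, if $\Win$ is given as a Boolean combination of sets
$\bigcup_b K_b$, where the $K_b$ are tests;
\item of $\GS$, if $\Win$ is given as $\bigcup_b\bigcap_m K_{b,m}$, where the
$K_{b,m}$ are tests.
\end{enumerate}
\end{cor}

\begin{proof}
Enumerate all tests in one sequence. Consider the game in which Player~$0$
chooses a trap $X\ni v$ for Player~$1$ and the trap game on $X$ is then played.
By Lemma~\ref{lem:char}, it has the same winner as the given game. Each
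position has a finite, nonempty and computable set of moves. So we obtain a
Gale--Stewart game if we code each move by sufficiently many bits of the player
who makes it, let every code denote a legal move, and ignore the other player's
bits meanwhile.

The bit $\beta_n$ is the limit of a convergent sequence of bits that is
computable from the play. So ``$\beta_n=1$'' is both $\Sigma^0_2$ and
$\Pi^0_2$, uniformly in $n$. Hence the winning set is a Boolean combination of
$\Sigma^0_2$ sets in the first case, and is $\Sigma^0_3$ in the second. Now
apply Remark~\ref{rem:normal}.
\end{proof}

\subsection{Expressing Boundedness by Tests}

Let the winning condition be given by an $\omega BS$-automaton. We take the
product of the arena with the subset construction, which does not change the
winner. A vertex is now a pair $(v,S)$, where $S$ is the set of states
reachable on the play so far, including $v$. A play $(v_0,S_0)(v_1,S_1)\cdots$
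is in $\Win$ if there is an accepting run on $v_1v_2\cdots$ from a state of
$S_0$.

Let $K_{b,m}$ be the set of plays for which some run on $v_1v_2\cdots$ from a
state of $S_0$ resets every counter infinitely often, almost always resets
$B$-counters at values at most $b$, and almost always resets $S$-counters at
values at least $m$. This set is $\omega$-regular. It is prefix-independent,
because the states of $S_1$ are exactly the $v_1$-successors of those of $S_0$.
So it is a test.

\begin{lem}\label{lem:bs}
$\Win=\bigcup_b\bigcap_m K_{b,m}$. In particular, $\Win=\bigcup_b K_{b,0}$ for
an $\omega B$-automaton.
\end{lem}

\begin{proof}
The inclusion from left to right is immediate. For the converse, fix a play and
$b$, and let the run $r_m$ witness membership in $K_{b,m}$. The
\emph{$j$-configuration} of a run at a position consists of its state and of
its counter values truncated at $j$. Two runs \emph{$j$-meet} if they have the
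same $j$-configuration at infinitely many positions. By the pigeonhole
principle, two of any infinitely many runs $j$-meet. By Ramsey's theorem, there
are thus infinite sets $N_{b+1}\supseteq N_{b+2}\supseteq\cdots$ such that the
runs $r_m$ with $m\in N_j$ pairwise $j$-meet. For $j>b$, let $r'_j=r_m$ for
some $m\in N_j$ with $m\ge j$. Then $r'_j$ and $r'_{j+1}$ $j$-meet.

Choose positions $0=t_b<t_{b+1}<\cdots$ such that, for all $j>b$,
\begin{itemize}
\item $r'_j$ resets every counter between $t_{j-1}$ and $t_j$,
\item $r'_j$ and $r'_{j+1}$ have the same $j$-configuration at $t_j$, and
\item from $t_j$ on, $r'_{j+1}$ resets $B$-counters only at values at most $b$
and $S$-counters only at values at least $j$.
\end{itemize}
Consider the run that follows $r'_j$ from $t_{j-1}$ to $t_j$, for every $j>b$.
At $t_j$ it has the counter values of $r'_j$. So between $t_j$ and $t_{j+1}$ it
has the same $j$-configurations as $r'_{j+1}$. As $j>b$, it there resets
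$B$-counters at values at most $b$ and $S$-counters at values at least $j$.
Hence it is accepting.
\end{proof}

\begin{thm}\label{thm:main}
Each of the following problems is many-one equivalent to $\PG$:
\begin{enumerate}
\item solving Muller games with costs that use two cost functions;
\item solving Muller games with costs;
\item solving games on finite arenas whose winning condition is given as a
Boolean combination of $\omega B$- and $\omega S$-automata;
\item solving games on finite arenas whose winning condition is given by a
sentence of WMSO+R.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:lower}, $\PG$ reduces to (1), which is a special case of
(2). By Remark~\ref{rem:incl}, (2) reduces to (3) and to (4).

For (3), replace each $\omega S$-automaton by the complement of an
$\omega B$-automaton, and take the product of the arena with all subset
constructions. Lemma~\ref{lem:bs} and Corollary~\ref{cor:eff}(1) give a
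reduction to $\PG$.

For (4), translate the sentence into a min-automaton and add its state to the
arena, so that the edges determine the counter operations. For a counter $c$,
let $K_b$ be the set of plays that have a suffix on which $c\le b$ holds
infinitely often, when all counters are set to zero at the start of this
suffix. This set is $\omega$-regular, since values can be truncated at $b+1$.
It is prefix-independent, since the operations are monotone, so that setting
the counters to zero later can only decrease their values. Setting all counters
to zero at a position where they are at most $N$ decreases each later value by
at most $N$. Hence $\liminf c<\infty$ holds exactly on $\bigcup_b K_b$, and
Corollary~\ref{cor:eff}(1) applies again.
\end{proof}

\section{Games with $\omega BS$-regular Winning Conditions}\label{sec:bs}

An $\omega BS$-automaton can make a single guess that keeps one quantity
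bounded and sends another to infinity. In this section, we show that this
raises the degree of the game problem.

\begin{thm}\label{thm:bs}
Solving games on finite arenas whose winning condition is given by an
$\omega BS$-automaton is many-one equivalent to $\GS$.
\end{thm}

\begin{proof}
The reduction to $\GS$ follows from Lemma~\ref{lem:bs} and
Corollary~\ref{cor:eff}(2).

Conversely, let $g$ be given, with winning set $W$. Apply Lemma~\ref{lem:queue}
with $\Delta=\{\mathtt a,\#\}$ and $f(u)=\mathtt a^{g(u)}\#$. The \emph{weight}
of an occurrence of $\#$ in a word is the number of letters $\mathtt a$ since
the previous $\#$, or since the beginning if there is none. Then $x\in W$ if
and only if, for some $b$, the word $\alpha(x)$ has infinitely many occurrences
of $\#$ of weight at most $b$.

Take the arena of Section~\ref{sub:game} with $d=0$, and add a signal
$\sig{cut}$. Player~$1$ may emit it at most once per round, when a written
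letter is announced; the round then continues as before. Let $p_t$ be the
prefix of $u_t$ that ends with this letter, and $p_t=u_t$ if he does not cut.
Replace (R5) by the following rule.
\begin{itemize}
\item[(R5$'$)] Player~$0$ wins if and only if $\sig{cut}$ is recurrent, or one
can select an occurrence of $\#$ in almost every $p_t$ so that the selected
weights are bounded and the selected positions tend to infinity.
\end{itemize}
An $\omega BS$-automaton can guess such a selection, counting weights with a
$B$-counter and positions with an $S$-counter. The winning condition arises
from this language and from cost-Muller conditions by union and intersection,
so it is $\omega BS$-regular. Lemmas~\ref{lem:payoff}, \ref{lem:pl0}
and~\ref{lem:pl1} do not refer to (R5), and hold however Player~$1$ cuts.

Suppose that Player~$0$ wins the Gale--Stewart game, and let her use
Lemma~\ref{lem:pl0}. We only have to consider faithful plays with an outcome
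$x\in W$, and these are decided by (R5$'$). If $\sig{cut}$ is recurrent, she
wins. If not, then $|p_t|$ tends to infinity, because
$\limsup_t X_k(t)<\infty$ for all $k$. So $p_t$ converges to $\alpha(x)$. Take
$b$ as above, and select in $p_t$ the last $\#$ of weight at most $b$. This
selection shows that she wins.

Suppose that Player~$1$ wins the Gale--Stewart game, and let him use
Lemma~\ref{lem:pl1}. In addition, let $p_0$ be the empty word, and let him cut
in round $t$ at the first letter at which the written word ceases to be a
prefix of $p_{t-1}$, if there is one. We only have to consider faithful plays
with an outcome $x\notin W$. Put $\alpha=\alpha(x)$.

If $p_{t-1}$ extends $\alpha|_k$ and $u_t$ extends $\alpha|_{k+1}$, then $p_t$
extends $\alpha|_{k+1}$. By induction on $k$, the words $p_t$ converge to
$\alpha$. As $X_k(t)\ge5k$, the signal $\sig{cut}$ is not recurrent. For
$k\ge1$, let $t$ be least such that $p_t$ extends $\alpha|_k$. Then $\alpha|_k$
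is a prefix of $u_t$ but not of $p_{t-1}$, so $p_t=\alpha|_k$. Thus infinitely
many $p_t$ are prefixes of $\alpha$. For each $b$, the word $\alpha$ has only
finitely many occurrences of $\#$ of weight at most $b$. So a selection with
bounded weights has bounded positions in infinitely many rounds, and
Player~$1$ wins by (R5$'$).
\end{proof}

\begin{cor}
The problems of Theorem~\ref{thm:main} many-one reduce to solving games with
$\omega BS$-regular winning conditions, but there is no many-one reduction in
the other direction.
\end{cor}

\begin{proof}
By Remark~\ref{rem:normal}, $\PG$ reduces to $\GS$. By determinacy, exchanging
the players reduces the complement of $\PG$ to $\PG$. So if $\GS$ reduced to
$\PG$, then the complement of $\GS$ would reduce to $\GS$. Writing $W_e$ for
the $\Sigma^0_3$ set with index $e$, there would be a computable $h$ such that
the games for $W_e$ and $W_{h(e)}$ always have different winners. But the
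recursion theorem yields an $e$ with $W_e=W_{h(e)}$.
\end{proof}

\section{Conclusion}

For games on finite arenas, the limit superior and the limit inferior of
response costs behave very differently. Games with Boolean combinations of
conditions on the former are decidable. With the latter, they have exactly the
degree of recursive parity games, and their winning strategies need not be
hyperarithmetical. Table~\ref{tab} places our results next to the known ones.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
winning condition & deciding the winner & reference\\
\midrule
cost-parity & in $\mathbf{NP}\cap\mathbf{coNP}$ & \cite{FZ}\\
cost-Streett & $\mathbf{EXPTIME}$-complete & \cite{FZ}\\
WMSO+U & decidable & \cite{B14}\\
\midrule
cost-Muller, two or more cost functions & equivalent to $\PG$
  & Theorem~\ref{thm:main}\\
Boolean combinations of $\omega B$ and $\omega S$ & equivalent to $\PG$
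  & Theorem~\ref{thm:main}\\
WMSO+R & equivalent to $\PG$ & Theorem~\ref{thm:main}\\
$\omega BS$ & equivalent to $\GS$ & Theorem~\ref{thm:bs}\\
\bottomrule
\end{tabular}
\caption{Games with boundedness conditions on finite arenas.}
\label{tab}
\end{table}

Two restrictions are not settled by our results. First, the simulation needs
one cost function for writing and one for reading, and they have to advance
independently. It says nothing about Muller games with a single cost function,
which include the finitary case in which every edge is an increment-edge.
Second, the proof of Corollary~\ref{cor:hyp} uses a bounded number of colors,
so undecidability holds for one fixed family $\F$. It would be interesting to
characterize the families for which the games are decidable.

\end{document}
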